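# The regulator problem for the wave equation with high internal damping: at and beyond the fading rate of the memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic regulator problem on the half line for $v''=\Delta v+\Delta v'$ in a bounded smooth region, with Dirichlet control on an open part of the boundary. The cost is weighted so as to force the decay $e^{-t-\theta(t)}$ in mean square. The equation is equivalent to a heat equation whose memory fades as $e^{-t}$, and its eigenvalues accumulate at $-1$. For $\theta=0$ we prove that the problem splits into two regulator problems for a heat equation, and that the optimal control is a bounded feedback of the present displacement alone. No smaller exponential weight has an optimal feedback of this kind.

Next, let $\theta$ be nondecreasing, convex in $\log t$ and of faster growth than $\log t$. We prove that a nonzero equilibrium, or a nonzero state reached from rest, has finite cost if and only if $\int_1^\infty\theta(t)t^{-3/2}dt<\infty$. For general data and $\theta=ct^\beta$, $0<\beta<1/2$, we characterize the supremum of the attainable constants $c$. It is positive exactly when one function computed from the data satisfies estimates of Gevrey type. For $\beta=1/3$, on an interval controlled at both ends, it is given explicitly by the complex singularities of that function.

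**2020 Mathematics Subject Classification.** Primary 49N10. Secondary 93D15, 45K05, 44A60.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $\Sigma$ be a nonempty relatively open part of $\partial\Omega$. We put $H=L^2(\Omega)$ and $U=L^2(\Sigma)$, and consider the system

$$
v''=\Delta v+\Delta v',\qquad v(0)=v_0,\quad v'(0)=v_1,\qquad v=u\ \text{ on }\Sigma,\quad v=0\ \text{ on }\partial\Omega\setminus\Sigma, \tag{1a}
$$

with the cost

$$
J_\theta(u)=\int_0^\infty e^{2t+2\theta(t)}\left[\|v(t)\|_H^2+\|u(t)\|_U^2\right]dt . \tag{1b}
$$

We call an initial state **$\theta$-regulable** if some control makes this cost finite.

Pandolfi [19] solved the unweighted problem on a finite horizon, with $\Sigma=\partial\Omega$. He rewrote (1a) as a heat equation with the memory kernel $e^{-t}$ and the two independent data

$$
v_0\qquad\text{and}\qquad y=v_1-v_0-\Delta v_0 ,
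$$

and he obtained the optimal control as a feedback of a state which includes the past of $v$.

This formulation suggests a question: *what happens if the regulator must damp the motion as fast as the memory fades, or faster?* The weight in (1b) expresses this requirement.

The eigenvalues of (1a) accumulate at $-1$, and such a point is the usual limit of stabilization by feedback. We show that the problem has an exact solution at that limit. We also show that individual states can be driven beyond it, by an amount which we determine. Earlier work is discussed in Sect. 6, after the methods have been described.

### 1.1 Summary of the results

The initial state $S=(v_0,y)$ always belongs to $H^{-1}(\Omega)\times H^{-1}(\Omega)$.

#### Step 1: at the critical weight the feedback has no memory

Let $V$ and $F_0$ be the value function and the optimal feedback of the unweighted regulator problem for $h'=\Delta h+2h$. Theorem 2 states that, for $\theta=0$,

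$$
\min J_0=V(v_0)+V(y),\qquad u(t)=F_0v(t).
$$

It also states that, for a weight $e^{2\alpha t}$ with $\alpha<1$, no operator $F\in\mathcal L(H,U)$ gives all the optimal controls in the form $u=Fv$.

#### Step 2: beyond the critical weight there is a moment problem

Let $\theta$ be nondecreasing and convex in $\log t$, with $\theta(t)/\log t\to\infty$. The initial state prescribes all the power moments of $e^t(v,u)$ through an explicit recursion. Theorem 9 shows that solvability of this moment problem with the weight $e^{\theta}$ is necessary for regulability, and that solvability with the weight $(1+t)^4e^\theta$ is sufficient.

#### Step 3: the exact limit of the decay

Theorem 11 concerns the same functions $\theta$ and a class of states which includes the equilibria and the states reached from rest. A nonzero state of this class is $\theta$-regulable if and only if

$$
\mathcal I(\theta):=\int_1^\infty\frac{\theta(t)}{t^{3/2}}\,dt<\infty .
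$$

For example, a change of set point can settle as $\exp\left(-t-\sqrt t/(\log t)^b\right)$ if and only if $b>1$. The condition does not depend on $\Omega$, on $\Sigma$ or on the dimension.

#### Step 4: the best rate for a general state

Let $0<\beta<1/2$. Theorem 14 characterizes the supremum $c_\beta(S)$ of the numbers $c$ for which $S$ is $ct^\beta$-regulable. This number is positive exactly when the iterated Laplacians of one function, the *slow part* of $S$, satisfy Gevrey estimates of order $(1-\beta)/(2\beta)$.

Analytic data correspond to $\beta=1/3$ (Theorem 16 and Corollary 17). For example, take $\Omega=(-1,1)$ controlled at both ends, $v_0=0$ and $v_1=1/(x^2+a^2)$ with $a>0$. Then $c_{1/3}=3(a/2)^{2/3}$.

## 2 The solutions of (1a) and the slow part of the state

We complexify all the spaces. This is harmless: when the data are real, the real part of a control costs no more than the control.

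Let $A$ be the Dirichlet Laplacian. Let $\varphi_n$ be a real orthonormal basis of $H$ with $A\varphi_n=-\mu_n\varphi_n$. The index $n$ denotes Fourier coefficients in this basis, and $X_r$ is the space with norm $\left(\sum\mu_n^r|x_n|^2\right)^{1/2}$. Thus $X_0=H$, $X_{-1}=H^{-1}(\Omega)$ and $X_{-2}=(\operatorname{Dom}A)'$.

For $g\in U$, let $Dg$ be the harmonic function equal to $g$ on $\Sigma$ and to zero on the rest of the boundary. We put $B=-AD$. We need three standard facts.

* **(B1)** $D\in\mathcal L(U,X_r)$ for $r<1/2$ (see [14, 19]). In particular $B\in\mathcal L(U,X_{-7/4})$.
* **(B2)** If $Bg\in X_{-1}$ then $g=0$, since $Dg$ is then a harmonic element of $H^1_0(\Omega)$.
* **(B3)** $(Bg)_n=\langle g,b_n\rangle_U$, where $-b_n$ is the normal derivative of $\varphi_n$ on $\Sigma$. By unique continuation, the $b_n$ which belong to one eigenvalue are linearly independent.

The form of (1a) derived in [19] is

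$$
v'=(A+I)v-\int_0^te^{-(t-\tau)}v(\tau)\,d\tau+e^{-t}y+Bu . \tag{2}
$$

We put $w=e^tv$, $f=e^tu$ and $z=y-\int_0^tw$. Then (2) becomes

$$
w'=(A+2)w+z+Bf,\qquad z'=-w,\qquad (w(0),z(0))=S=(v_0,y), \tag{3}
$$

and $J_\theta$ is the squared norm of $e^\theta(w,f)$ in $L^2(0,\infty;H\times U)$.

The state space is $\mathcal X=X_{-1}\times X_{-1}$. It covers all the data $(v_0,v_1)\in H^1(\Omega)\times H^{-1}(\Omega)$. System (3) is a bounded perturbation of the heat equation in the triple $H\subset X_{-1}\subset X_{-2}$. Hence, for $S\in\mathcal X$ and $f\in L^2_{\rm loc}([0,\infty);U)$, it has a unique solution with

$$
w\in L^2_{\rm loc}([0,\infty);H)\cap H^1_{\rm loc}([0,\infty);X_{-2}),\qquad (w,z)\in C([0,\infty);\mathcal X).
$$

We call $(w,f)$ a *trajectory* from $S$. The trajectories of finite cost form a closed affine set. When this set is nonempty, its element of least norm is the unique optimal trajectory.

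If $F\in\mathcal L(H,U)$, at most one trajectory from $S$ satisfies $f=Fw$. Indeed, the difference of two of them solves a homogeneous Volterra equation in $H$ whose kernel is $O(t^{-7/8})$ near zero, by (B1).

A hat denotes the Laplace transform. Let $\delta\ge0$ and $e^{-\delta t}(w,f)\in L^2(0,\infty;H\times U)$. Then $(w,f)$ is a trajectory from $S$ if and only if

$$
\left(s+\frac1s-2-A\right)\hat w(s)=v_0+\frac ys+B\hat f(s),\qquad \operatorname{Re}s>\delta . \tag{4}
$$

Finally, we separate the slow motion from the fast one. When $\mu_n>4$ we define $\lambda_n\in(0,1)$ by

$$
\lambda_n+\frac1{\lambda_n}=\mu_n-2,\qquad\text{so that}\qquad \lambda_n\mu_n=(1+\lambda_n)^2\le4 . \tag{5}
$$

Let $Q$ be the projection on these modes. We put $\Lambda\varphi_n=\lambda_n\varphi_n$ if $\mu_n>4$, and $\Lambda\varphi_n=0$ otherwise. Then $\Lambda\in\mathcal L(X_r,X_{r+2})$, and so $\Lambda B\in\mathcal L(U,H)$. With $\xi=Q(z-\Lambda w)$, equations (3) and (5) give

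$$
\xi'=-\Lambda\xi-\Lambda Bf,\qquad (Qw)'=-\Lambda^{-1}Qw+\xi+QBf . \tag{6}
$$

Since $\lambda_n\to0$, the difficulty lies in the first equation. We call

$$
p=y-\Lambda v_0 \tag{7}
$$

the **slow part** of $S$. Note that $\xi(0)=Qp$, and that $p=v_1$ when $v_0=0$.

## 3 The critical weight: a feedback without memory

We compare (1a)–(1b) with the problem

$$
h'=(A+2)h+Bg,\quad h(0)=h_0,\qquad V(h_0)=\min_g\int_0^\infty\left[\|h\|_H^2+\|g\|_U^2\right]dt . \tag{8}
$$

This system is stabilizable, by (B3) and the Fattorini criterion [2]. The theory of the parabolic regulator [14, Ch. 2] then gives the following for $h_0\in H$. We have $V(h_0)=\langle\Pi h_0,h_0\rangle$, where $\Pi\in\mathcal L(H)$ solves the algebraic Riccati equation. The operator $F_0=-B^*\Pi$ belongs to $\mathcal L(H,U)$, and the optimal pair satisfies $g=F_0h$.

By using the zero control on $(0,1)$ we see that $V(h_0)\le C\|h_0\|_{X_{-1}}^2$ for every $h_0\in X_{-1}$. The optimal pair is linear in $h_0$, so it is continuous from $X_{-1}$ to $L^2$. Hence $g=F_0h$ holds a.e. for every $h_0\in X_{-1}$.

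The operator on the left of (4) does not change when $s$ is replaced by $1/s$. The next lemma exploits this symmetry.

**Lemma 1.** *Let $Y$ be a Hilbert space. The formula*

$$
\hat G(s)=\hat G_1(s+1/s)+s^{-1}\hat G_2(s+1/s),\qquad\operatorname{Re}s>0, \tag{9}
$$

*defines a unitary map $\mathcal U:(G_1,G_2)\mapsto G$ from $L^2(0,\infty;Y)^2$ onto $L^2(0,\infty;Y)$.*

**Proof.** First let $G_1$ and $G_2$ be finite sums of functions $e^{-at}x$, with $a>0$ and $x\in Y$. The right side of (9) is then a strictly proper rational function with poles in $\operatorname{Re}s<0$, so $G\in L^2$.

The map $\omega\mapsto\eta=\omega-1/\omega$ sends $(0,\infty)$ onto $\mathbb R$, and the other preimage of $\eta$ is $-1/\omega$. With $\hat G_j=\hat G_j(i\eta)$, we have

$$
\begin{aligned}
\int_{\mathbb R}\|\hat G(i\omega)\|^2d\omega
&=\int_0^\infty\left[\|\hat G_1-i\omega^{-1}\hat G_2\|^2+\omega^{-2}\|\hat G_1+i\omega\hat G_2\|^2\right]d\omega\\
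&=\int_0^\infty\left[\|\hat G_1\|^2+\|\hat G_2\|^2\right](1+\omega^{-2})\,d\omega
=\int_{\mathbb R}\left[\|\hat G_1\|^2+\|\hat G_2\|^2\right]d\eta .
\end{aligned}
$$

So $\mathcal U$ extends to an isometry. Formula (9) persists, because evaluation of the transform at a point of the right half plane is continuous on $L^2$.

For $r>0$, the choice $G_1=e^{-(r+1/r)t}x$, $G_2=G_1/r$ gives $G=e^{-rt}x$. Hence the range is dense. ∎

**Theorem 2.**

1. *Let $\theta=0$ and $S\in\mathcal X$. Then $\min J_0=V(v_0)+V(y)$, and the optimal control is given by $u(t)=F_0v(t)$ for a.e. $t$.*
2. *Replace the weight in (1b) by $e^{2\alpha t}$, with $\alpha<1$. There is no $F\in\mathcal L(H,U)$ such that the optimal control of every $S\in\mathcal X$ satisfies $u=Fv$.*

**Proof.** *Statement 1.* Let $(w,f)\in L^2(0,\infty;H\times U)$, and write $(w,f)=\mathcal U\big((h_1,g_1),(h_2,g_2)\big)$. We put

$$
R_1(\zeta)=(\zeta-2-A)\hat h_1(\zeta)-v_0-B\hat g_1(\zeta),\qquad
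R_2(\zeta)=(\zeta-2-A)\hat h_2(\zeta)-y-B\hat g_2(\zeta).
$$

Equation (4) reads $R_1(s+1/s)+s^{-1}R_2(s+1/s)=0$. By writing it at $s$ and at $1/s$, we see that it is equivalent to $R_1=R_2=0$.

So $(w,f)$ is a trajectory from $S$ exactly when $(h_1,g_1)$ and $(h_2,g_2)$ solve the equation in (8) with the data $v_0$ and $y$. By Lemma 1 the two costs add, and they can be minimized separately. At the minimum $g_j=F_0h_j$, and (9) gives $f=F_0w$.

*Statement 2.* Let $\delta=1-\alpha>0$. The cost is the squared norm of $e^{-\delta t}(w,f)$, and its minimum is finite by statement 1. Suppose that $F$ exists. Then every trajectory with $f=Fw$ is optimal, by uniqueness for the closed loop.

The operator $T(s)=s+1/s-2-A-BF$, from $H$ to $X_{-2}$, is a compact perturbation of the isomorphism $-A$. If $T(s)x=0$, then $w=e^{st}x$, $z=-w/s$ solves (3) with $f=Fw$. Its cost is finite, so either $x=0$ or $\operatorname{Re}s<\delta$. Hence $T(s)^{-1}$ is holomorphic near the half plane $\operatorname{Re}s\ge\delta$.

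For large $|s|$ in this half plane we have $|s+1/s-2+\mu_n|\ge c(|s|+\mu_n)$. A Neumann series then gives

$$
\|T(s)^{-1}\|_{\mathcal L(X_{-7/4},H)}\le C|s|^{-1/8},\qquad\operatorname{Re}s\ge\delta . \tag{10}
$$

We put $\Xi_a(s)=\big(T(s)^{-1}a,\,FT(s)^{-1}a\big)$. For $a\in H$, the functions $\Xi_a$ and $\Xi_a/s$ are the transforms of the optimal trajectories from $(a,0)$ and $(0,a)$.

Fix $g\in U$, $g\ne0$, and put $\Xi=\Xi_{Bg}$ and $\mathbf g=(0,g)$. By (4), (10) and the Paley–Wiener theorem, $(\Xi+\mathbf g)/s$ is the transform of a trajectory from zero with finite cost. Every optimal trajectory is orthogonal to it:

$$
\int_{\operatorname{Re}s=\delta}s^{-j}\,\bar s^{-1}\langle\Xi_a,\Xi+\mathbf g\rangle\,|ds|=0,\qquad j=0,1 . \tag{11}
$$

By (10) and density, (11) holds for every $a\in X_{-7/4}$. We take $a=Bg$ and, on the same line, we put

$$
I_1=\int|s|^{-2}\|\Xi\|^2|ds|,\qquad I_2=\operatorname{Re}\int|s|^{-2}\langle\Xi,\mathbf g\rangle\,|ds| .
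$$

The case $j=1$ gives $I_1+I_2=0$. For $j=0$ we use $\bar s^{-1}+s^{-1}=2\delta|s|^{-2}$. We also use $\int s^{-1}\langle\Xi,\mathbf g\rangle|ds|=0$, which follows from (10) and Cauchy's theorem. The real part of (11) then gives $\delta I_1+2\delta I_2=0$.

Since $\delta>0$, we get $I_1=0$. Hence $Bg=0$, which contradicts (B2). ∎

**Remark 3.** The data $v_0$ and $y$ enter (2) in quite different ways. Nevertheless, the critical value function is symmetric in them and has no cross term. The critical feedback uses neither the velocity nor the past of the motion.

## 4 Beyond the critical weight: the moments of the state

**Definition 4.** A function $\theta:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous and nondecreasing, $r\mapsto\theta(e^r)$ is convex for $r\ge0$, and $\theta(t)/\log t\to\infty$ as $t\to\infty$.

In this section $\theta$ is admissible and $Y$ is a Hilbert space. We denote by $L^2_{\theta,N}(Y)$ the space with norm

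$$
\|g\|_{\theta,N}=\|(1+t)^Ne^{\theta}g\|_{L^2(0,\infty;Y)},
$$

and we omit $N$ when it is zero. For $N\ge0$ the function $\theta+N\log(1+t)$ is admissible, and its integral $\mathcal I$ converges if and only if $\mathcal I(\theta)$ does. For $t\ge1$ we put $\nu(t)=t\theta'(t^+)$. This function is nondecreasing and tends to infinity.

We use two elementary properties.

* **(W1)** We have $\big\|\int_t^\infty\|g(\tau)\|d\tau\big\|_{\theta,N}\le2\|g\|_{\theta,N+1}$, by Hardy's inequality and the monotonicity of the weight.
* **(W2)** Let $\mathcal I(\theta)<\infty$. Since $2\theta(t)/\sqrt t\le\mathcal I(\theta)$ for $t\ge 1$, we have $\nu(t)\le\theta(et)\le C\sqrt t$. Hence $\theta(t+\tau)\le\theta(t)+\epsilon\tau+C_\epsilon$ for every $\epsilon>0$. So $L^2_{\theta,N}$ contains the decaying exponentials and is invariant under right translations. It is also invariant under convolution with any kernel $k$ such that $e^{\epsilon t}\|k(t)\|$ is integrable for some $\epsilon>0$.

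By the **moments** of $g\in L^2_\theta(Y)$ we mean the vectors

$$
\frac{(-1)^k}{k!}\int_0^\infty t^kg(t)\,dt,\qquad k\ge0 .
$$

They are the Taylor coefficients of $\hat g$ at $0^+$. We call $g$ **flat** if they all vanish.

The following three lemmas are proved in the Appendix. The first two are variants of classical facts on the Stieltjes moment problem.

**Lemma 5.** *Let $\mathcal I(\theta)=\infty$. Let $g:\mathbb R\to Y$ satisfy $e^{\theta}g\in L^2(0,\infty;Y)$ and $e^{\epsilon|t|}g\in L^2(-\infty,0;Y)$ for some $\epsilon>0$. If $\int_{\mathbb R}t^kg\,dt=0$ for every $k\ge0$, then $g=0$.*

**Lemma 6.** *Let $\mathcal I(\theta)<\infty$.*

1. *Every sequence $a_k\in Y$ with $\|a_k\|\le C^{k+1}$ is the sequence of the moments of some $g\in L^2_\theta(Y)$.*
2. *Let $s_1,\dots,s_J$ be distinct nonzero points with $\operatorname{Re}s_j\ge0$. The values $\hat g(s_j)$ of a flat $g\in L^2_\theta(Y)$ can be prescribed arbitrarily.*

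**Lemma 7.** *Let $\mathcal I(\theta)<\infty$. There is a constant $C$ such that, for every $\lambda>0$ and every flat $g\in L^2_{\theta,3}(\mathbb C)$,*

$$
\Big\|\int_0^te^{-\lambda(t-\tau)}g(\tau)\,d\tau\Big\|_\theta\le C\|g\|_{\theta,3}.
$$

The essential point of Lemma 7 is that $C$ does not depend on $\lambda$. This lets us treat all the slow modes in (6) at once.

### 4.1 The moment sequence of a state

**Definition 8.** A *moment sequence* of $S=(v_0,y)\in\mathcal X$ is a sequence $\mathbf m_k=(m_k,\gamma_k)\in H\times U$, $k\ge0$, such that

$$
m_0=y,\qquad m_{k+1}-2m_k+m_{k-1}=Am_k+B\gamma_k\quad(k\ge0),\qquad\text{where } m_{-1}=-v_0 . \tag{12}
$$

By (B2) and induction, a state has at most one moment sequence. In concrete terms, the right side of the recursion is $\Delta m_k$, and $\gamma_k$ is the boundary value of $m_k$. So (12) is an undamped wave equation in the discrete time $k$.

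For $(\phi,\psi)\in L^2_\theta(H\times U)$ we introduce the residual of (4), multiplied by $s$:

$$
r(s)=\big(s^2+1-s(A+2)\big)\hat\phi(s)-sv_0-y-sB\hat\psi(s). \tag{13}
$$

Comparison of the coefficients shows that *the moments of $(\phi,\psi)$ satisfy (12) if and only if the Taylor series of $r$ at $0^+$ is zero.*

**Theorem 9.** *Let $\theta$ be admissible and let $S\in\mathcal X$.*

1. *If $(w,f)\in L^2_\theta(H\times U)$ is a trajectory from $S$, then its moments form the moment sequence of $S$.*
2. *Let $\mathcal I(\theta)=\infty$. Every element of $L^2_\theta(H\times U)$ whose moments satisfy (12) is a trajectory from $S$. At most one control has finite cost.*
3. *Let $\mathcal I(\theta)<\infty$. If the moments of some element of $L^2_{\theta,4}(H\times U)$ satisfy (12), then $S$ is $\theta$-regulable.*

**Proof.** *Statement 1* holds because $r=0$ for a trajectory.

*Statement 2.* Let $(\phi,\psi)$ be such an element, and take $\varrho\in C_c^\infty(-1,0)$, $\varrho\neq0$. Then $\hat\varrho\,r$ is the two-sided Laplace transform of the $X_{-2}$-valued function

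$$
(\varrho''+\varrho)*\phi-(A+2)\varrho'*\phi-\varrho'v_0-\varrho y-B\varrho'*\psi .
$$

This function is supported in $[-1,\infty)$, and all its power moments vanish. Its restriction to $(0,\infty)$ belongs to $L^2_\theta$, because $\theta$ is nondecreasing. By Lemma 5 it is zero. So $r=0$ and (4) holds.

Two controls of finite cost have the same moments, by statement 1. They coincide by Lemma 5.

*Statement 3.* Let $(\phi,\psi)\in L^2_{\theta,4}$ have the required moments. We take $f=\psi+\chi$, where $\chi\in L^2_{\theta,4}(U)$ is flat and is chosen below. The pair $(\phi,f)$ has the same moments, and we let $r$ denote its residual. Let $(w,z)$ solve (3) with this control. We prove that $w\in L^2_\theta(H)$.

*The finitely many modes with $\mu_n\le4$.* With $P_n(s)=s^2+(\mu_n-2)s+1$, we have for large $\operatorname{Re}s$

$$
P_n(s)\hat w_n(s)=sv_{0,n}+y_n+s\langle\hat f(s),b_n\rangle . \tag{14}
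$$

If $2<\mu_n\le4$, the zeros of $P_n$ have negative real parts, and $w_n\in L^2_\theta$ by (W2).

If $\mu_n\le2$, then $P_n$ has two simple zeros of modulus one in $\operatorname{Re}s\ge0$. Different eigenvalues give different zeros. By (B3) and statement 2 of Lemma 6, we can choose $\chi$ so that, for all these $n$, the right side of (14) vanishes at the zeros of $P_n$. The variation of constants formula then becomes

$$
w_n(t)=-\sum_{P_n(\zeta)=0}\frac{\zeta}{P_n'(\zeta)}\int_t^\infty e^{\zeta(t-\tau)}\langle f(\tau),b_n\rangle\,d\tau .
$$

The exponential has modulus at most one, so $w_n\in L^2_\theta$ by (W1).

*The slow equation in (6).* We have $y=m_0\in H$, and so $p\in H$. We compare $\xi$ with

$$
\eta(t)=Q\Big(\int_t^\infty\phi(\tau)\,d\tau-\Lambda\phi(t)\Big).
$$

By (W1), $\eta\in L^2_{\theta,3}(H)$. Its transform is $Q\big((y-\hat\phi)/s-\Lambda\hat\phi\big)$. From (6) and (5) we get

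$$
(s+\Lambda)(\hat\xi-\hat\eta)=Qp-\Lambda B\hat f-(s+\Lambda)\hat\eta=s^{-1}\Lambda r(s). \tag{15}
$$

By (W2), the middle term equals $(1+s)\hat g(s)$ for some $g\in L^2_{\theta,3}(H)$. The last term shows that $g$ is flat. Hence, for $\mu_n>4$,

$$
\xi_n(t)-\eta_n(t)=g_n(t)+(1-\lambda_n)\int_0^te^{-\lambda_n(t-\tau)}g_n(\tau)\,d\tau .
$$

We apply Lemma 7 to each $g_n$, square, and sum over $n$. This gives $\xi\in L^2_\theta(H)$.

*The fast equation in (6).* We have $1/\lambda_n\ge\mu_n/4>1$. Therefore $e^{t/2}e^{-t\Lambda^{-1}}Qv_0\in L^2(0,\infty;H)$, and

$$
\|e^{-t\Lambda^{-1}}Q\|_{\mathcal L(X_{-7/4},H)}\le Ct^{-7/8}e^{-t/2}.
$$

Since $\xi+QBf\in L^2_\theta(X_{-7/4})$, property (W2) gives $Qw\in L^2_\theta(H)$. ∎

The proof says more than the statement. *Any* solution $\psi\in L^2_{\theta,4}(U)$ of the moment problem on the boundary can serve as the control, once it has been corrected to satisfy finitely many linear conditions. No correction is needed if $\mu_1>2$.

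### 4.2 The exact limit of the decay

**Definition 10.** A state $S\in\mathcal X$ *has a past* if the equations in (3) have a solution on $(-\infty,0]$ such that $(w(0),z(0))=S$ and, for some $\epsilon>0$,

$$
e^{\epsilon|t|}(w,z,f)\in L^2(-\infty,0;H\times X_{-1}\times U).
$$

Since $w=e^tv$, this allows every motion in which the state and the control of (1a) grow at most polynomially as $t\to-\infty$. In particular, the following states have a past.

* Every state reached from rest in finite time by a square integrable control.
* Every equilibrium $v_0=Dg$, $v_1=0$. Here $w=-z=e^tDg$ and $f=e^tg$.
* When $\Sigma=\partial\Omega$, every state for which $v_0$ and $v_1$ are polynomials. The Laplacian is nilpotent on the polynomials of bounded degree, so the equation has a solution with these data which is a polynomial in $(x,t)$.

**Theorem 11.** *Let $\theta$ be admissible, and let $S\ne0$ have a past. Then $S$ is $\theta$-regulable if and only if*

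$$
\int_1^\infty\frac{\theta(t)}{t^{3/2}}\,dt<\infty .
$$

**Proof.** Let $(\hat w_-,\hat z_-,\hat f_-)(s)=\int_{-\infty}^0e^{-st}(w,z,f)\,dt$. These functions are holomorphic for $\operatorname{Re}s<\epsilon$. Integration by parts in (3) gives

$$
v_0+s\hat w_-=(A+2)\hat w_-+\hat z_-+B\hat f_-,\qquad y+s\hat z_-=-\hat w_- .
$$

So (13) vanishes when $(\hat\phi,\hat\psi)$ is replaced by $-(\hat w_-,\hat f_-)$. Hence $S$ has the moment sequence

$$
\mathbf m_k=-\frac{(-1)^k}{k!}\int_{-\infty}^0t^k\,(w,f)\,dt,\qquad\text{and}\qquad\|\mathbf m_k\|\le C^{k+1}. \tag{16}
$$

If $\mathcal I(\theta)<\infty$, we apply Lemma 6 with $\theta+4\log(1+t)$, and then statement 3 of Theorem 9.

Now let $\mathcal I(\theta)=\infty$, and suppose that a trajectory from $S$ has finite cost. We join it to the past of $S$. By (16) and statement 1 of Theorem 9, the resulting function $w$ satisfies $\int_{\mathbb R}t^kw\,dt=0$ for every $k$. Lemma 5 gives $w=0$. Then $z$ is constant and square integrable on $(-\infty,0)$, so $z=0$. Hence $S=0$, a contradiction. ∎

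**Remark 12.** The gain is due to the control. Take $\Omega=(0,1)$ controlled at both ends, $v_0=0$ and $v_1=1$. With $u=0$ we have

$$
w_n=y_n\,\frac{e^{-\lambda_nt}-e^{-t/\lambda_n}}{\lambda_n^{-1}-\lambda_n},
$$

where $\lambda_n\asymp n^{-2}$, and $y_n\asymp1/n$ for odd $n$ while $y_n=0$ for even $n$. So the free motion satisfies only $\|v(t)\|\asymp t^{-5/4}e^{-t}$ as $t\to\infty$.

## 5 The best stretched exponential rate

In this section $0<\beta<1/2$ and $S\in\mathcal X$ is arbitrary. We study

$$
c_\beta(S)=\sup\{c>0:\ S\text{ is }ct^\beta\text{-regulable}\}\in[0,\infty].
$$

Here and below the supremum of the empty set is zero.

First we reduce the problem to the slow part. We have $S=(v_0,\Lambda v_0)+(0,p)$. The first addendum has a moment sequence with $\gamma_k=0$ and $Qm_k=-(-\Lambda)^{k+1}v_0$, by (5). Its finitely many remaining components solve a recursion with constant coefficients. So this sequence grows at most geometrically. By Lemma 6 and Theorem 9, the first addendum is $ct^\beta$-regulable for every $c$. Hence

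$$
c_\beta(v_0,y)=c_\beta(0,p). \tag{17}
$$

Let $Z=\operatorname{Dom}A+D(U)$. This sum is direct, and for $m=m^0+Dg\in Z$ we put $\operatorname{tr}m=g$. Then $\Delta m=Am+B\operatorname{tr}m$. We call $p$ **regular** if $\Delta^jp\in Z$ for every $j\ge0$, and in this case we put

$$
\mathbf d_j=(\Delta^jp,\ \operatorname{tr}\Delta^jp)\in H\times U .
$$

For the state $(0,p)$, the recursion (12) requires $m_k\in Z$, and $m_k$ is a monic polynomial of degree $k$ in $\Delta$ applied to $p$. So $(0,p)$ has a moment sequence if and only if $p$ is regular. By induction, this sequence is

$$
\mathbf m_k=\sum_{j=0}^k\binom{k+j+1}{2j+1}\mathbf d_j . \tag{18}
$$

### 5.1 Gevrey data

With the principal value of the power, we put

$$
G_c=\{\zeta\in\mathbb C:\operatorname{Re}\zeta^\beta<c\}.
$$

Since $\beta<1/2$, this is a bounded neighborhood of zero. It is star shaped and shrinks to zero as $c\to0$. To a sequence $\mathbf m_k$ in a Hilbert space we associate the series

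$$
\mathcal M(\zeta)=\sum_{k\ge0}\frac{k!\,\mathbf m_k}{\Gamma(1+k/\beta)}(-\zeta)^k . \tag{19}
$$

We say that a power series is *holomorphic in* a region if it converges near zero and its sum extends holomorphically to that region. The following lemma is proved in the Appendix.

**Lemma 13.** *If the $\mathbf m_k$ are the moments of an element of $L^2_{ct^\beta}$, then $\mathcal M$ is holomorphic in $G_c$. Conversely, if $\mathcal M$ is holomorphic in $G_c$ and $0<c'<c$, then the $\mathbf m_k$ are the moments of an element of $L^2_{c't^\beta}$.*

**Theorem 14.** *Let $0<\beta<1/2$ and $\sigma=(1-\beta)/(2\beta)$. Let $S\in\mathcal X$ have the slow part $p$. Then $c_\beta(S)>0$ if and only if $p$ is regular and, for some $C$,*

$$
\|\Delta^jp\|_H+\|\operatorname{tr}\Delta^jp\|_U\le C^{j+1}\big((2j)!\big)^\sigma,\qquad j\ge0 . \tag{20}
$$

*In this case $c_\beta(S)$ is the supremum of the numbers $c$ for which the series (19), with the coefficients (18), is holomorphic in $G_c$.*

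**Proof.** By (17) we may assume $S=(0,p)$.

If $S$ is $ct^\beta$-regulable, then statement 1 of Theorem 9 shows that $p$ is regular, and Lemma 13 shows that $\mathcal M$ is holomorphic in $G_c$.

Conversely, let $p$ be regular and let $\mathcal M$ be holomorphic in $G_c$. For $0<c''<c'<c$ we have $L^2_{c't^\beta}\subset L^2_{c''t^\beta,4}$. So $S$ is $c''t^\beta$-regulable, by Lemma 13 and statement 3 of Theorem 9. This proves the formula for $c_\beta(S)$.

In particular, $c_\beta(S)>0$ exactly when $p$ is regular and (19) has a positive radius of convergence. By Stirling's formula, the last condition means $\|\mathbf m_k\|\le C^{k+1}((2k)!)^\sigma$.

This bound is equivalent to (20). In one direction, the coefficients in (18) have sum at most $4^{k+1}$. In the other, iteration of $\Delta m_k=m_{k+1}-2m_k+m_{k-1}$ expresses $\mathbf d_j$ through $\mathbf m_0,\dots,\mathbf m_j$, with coefficients whose moduli have sum at most $4^j$. ∎

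**Remark 15.** Let $\Sigma=\partial\Omega$. Then $H^2(\Omega)\subset Z$, and (20) holds for every $p$ in the Gevrey class of order $\sigma$ on $\overline\Omega$. No compatibility condition is required at the boundary. If $\Sigma\ne\partial\Omega$, regularity of $p$ includes the vanishing of every $\Delta^jp$ on the uncontrolled part.

### 5.2 Analytic data and the undamped wave equation in complex time

Now let $\beta=1/3$, so that $\sigma=1$. For $\tau\in\mathbb C$ we put

$$
\ell(\tau)=3\operatorname{Re}\left[\left(\frac{|\operatorname{Im}\tau|+i\,|\operatorname{Re}\tau|}{2}\right)^{2/3}\right],\qquad L_c=\{\tau:\ell(\tau)<c\}.
$$

Differentiation shows that $\ell$ is nondecreasing in $|\operatorname{Re}\tau|$ and in $|\operatorname{Im}\tau|$. For regular $p$ we consider

$$
\Psi(\tau)=\sum_{j\ge0}\mathbf d_j\frac{\tau^{2j+1}}{(2j+1)!}.
$$

Its first component $\Psi_1$ is the formal solution of $\partial_\tau^2\Psi_1=\Delta\Psi_1$ with $\Psi_1(0)=0$ and $\partial_\tau\Psi_1(0)=p$. Its second component $\Psi_2$ is the trace of $\Psi_1$.

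**Theorem 16.** *If the slow part of $S\in\mathcal X$ is regular, then $c_{1/3}(S)$ is the supremum of the numbers $c$ for which $\Psi$ is holomorphic in $L_c$.*

**Proof.** Let $\Phi(\tau)=\sum_k\mathbf m_k\tau^{2k+1}/(2k+1)!$, with $\mathbf m_k$ as in (18). We compare $\Phi$ first with $\mathcal M$ and then with $\Psi$.

The set $L_c$ is the preimage of $G_c$ under $\tau\mapsto\zeta=-27\tau^2/4$. So $\Phi$ is holomorphic in $L_c$ exactly when $\Phi(\tau)/\tau$, as a series in $\zeta$, is holomorphic in $G_c$. The coefficients of $\mathcal M$ are those of this series multiplied by

$$
\frac{k!\,(2k+1)!}{(3k)!}\Big(\frac{27}4\Big)^k=\frac{(1)_k\,(3/2)_k}{(1/3)_k\,(2/3)_k},\qquad (a)_k=\frac{\Gamma(a+k)}{\Gamma(a)} .
$$

For $a,b>0$, multiplication of the coefficients by $(a)_k/(b)_k$ preserves holomorphy in a star shaped region. If $b>a$, it sends $\mathcal N(\zeta)$ to a constant multiple of

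$$
\int_0^1\mathcal N(\rho\zeta)\,\rho^{a-1}(1-\rho)^{b-a-1}d\rho .
$$

In general, $(a)_k/(b)_k$ is a polynomial in $k$ times $(a)_k/(b+N)_k$, with $N$ a large integer, and the factor $k$ acts as $\zeta\,d/d\zeta$. The reciprocal multipliers are of the same form. Hence $\mathcal M$ is holomorphic in $G_c$ if and only if $\Phi$ is holomorphic in $L_c$.

Next, (18) and the Beta integral give the following identity of power series:

$$
\Phi(\tau)=\Psi(\tau)+\int_0^\tau K(\tau,\rho)\Psi(\rho)\,d\rho,\qquad K(\tau,\rho)=\sum_{n\ge1}\frac{\rho^n(\tau-\rho)^{n-1}}{n!\,(n-1)!}.
$$

The kernel is entire. By its Neumann series, this Volterra transformation is a bijection of the holomorphic functions on the star shaped region $L_c$. It is also injective on formal series. So $\Phi$ is holomorphic in $L_c$ if and only if $\Psi$ is, and Theorem 14 applies. ∎

**Corollary 17.** *Let $\Omega$ be a bounded interval controlled at both ends, and let $S\in\mathcal X$. Then $c_{1/3}(S)$ is the supremum of the numbers $c$ for which the slow part $p$ extends holomorphically to*

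$$
\Omega_c=\big\{\zeta\in\mathbb C:\ \ell\big(\operatorname{dist}(\operatorname{Re}\zeta,\Omega)+i\operatorname{Im}\zeta\big)<c\big\}.
$$

**Proof.** The monotonicity of $\ell$ gives $\Omega_c=\overline\Omega+L_c$. If $p$ is holomorphic in $\Omega_c$, then it is regular and

$$
\Psi_1(\tau)(x)=\frac12\int_{-\tau}^\tau p(x+\rho)\,d\rho .
$$

This function is holomorphic in $L_c$ with values in $C(\overline\Omega)$. So $\Psi$ is holomorphic in $L_c$.

Conversely, let $p$ be regular and let $\Psi$ be holomorphic in $L_c$. The identity $\Psi_1=D\Psi_2+A^{-1}\partial_\tau^2\Psi_1$ shows that $\Psi_1$ is holomorphic with values in $H^2(\Omega)\subset C^1(\overline\Omega)$. Hence

$$
(\partial_\tau+\partial_x)\Psi_1=\sum_{k\ge0}p^{(k)}(x)\frac{\tau^k}{k!}
$$

is holomorphic in $L_c$ with values in $C(\overline\Omega)$. By Cauchy's estimates $p$ is analytic on $\overline\Omega$, and its germ at each $x\in\overline\Omega$ extends to $x+L_c$.

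If $x+L_c$ meets $x'+L_c$, their intersection is a union of vertical segments centered on a real interval which contains $(x+x')/2$. So the intersection is connected, and both extensions agree with $p$ near that point. They therefore define one holomorphic function on $\Omega_c$. The result follows from Theorems 14 and 16. ∎

For example, let $\Omega=(-1,1)$, $v_0=0$ and $a>0$. Then

$$
v_1=\frac1{x^2+a^2}\ \Longrightarrow\ c_{1/3}=3\Big(\frac a2\Big)^{2/3},\qquad\qquad
v_1=\frac1{x-1-a}\ \Longrightarrow\ c_{1/3}=\frac32\Big(\frac a2\Big)^{2/3}.
$$

In both cases the nearest pole has distance $a$ from $\Omega$, but the real pole allows only half the constant.

## 6 Comparison with previous results and final comments

The finite horizon regulator problem for (1a) was studied by Bucci [3], by Lasiecka, Pandolfi and Triggiani [13], and by Pandolfi [19]. From the last paper we take equation (2) and the use of $y$ as an independent datum. This choice of coordinates is the one in which the critical value function is diagonal.

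The results on stabilization of equations with memory which are known to us concern exponential rates, uniform over the state space. Da Prato and Lunardi [4] gave a criterion of Hautus type. Sistla and Natarajan [22] treat a one-dimensional heat equation with advection and exponential memory. Under a non-orthogonality condition they construct Riccati feedbacks for every rate below the accumulation point, and they note that their stabilization problem has no solution at or beyond it. Our results concern the corresponding remaining range for (1a). There is no conflict, since finite cost at the critical weight does not mean uniform exponential decay at a rate larger than $1$.

The question of which data can be stabilized at every exponential rate was studied by Mitra, Ramaswamy and Raymond [18], for a linearized compressible flow with interior control.

Rosier and Rouchon [20] proved that (1a) is not spectrally controllable in one dimension. The obstruction is the uniqueness theorem for analytic functions at the accumulation point, which Micu [17] had used for the linearized Benjamin–Bona–Mahony equation. Negative results for heat equations with memory are in [7, 8, 10]. The necessity part of Theorem 11 is a quasi-analytic form of this obstruction. It holds in every dimension, and it excludes the decay $e^{-t-c\sqrt t}$ as well as arrival at rest. The sufficiency part shows that this form of the obstruction is the exact one. We know of no earlier counterpart of that part, or of the rates in Sect. 5.

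Several of the tools are borrowed.

* The change of variable $\omega\mapsto\omega-1/\omega$ goes back to Cauchy and Boole. In circuit theory, $s\mapsto s+1/s$ is the lowpass to bandpass transformation, and it is known to preserve Hankel singular values [11]. Positive real substitutions in finite dimensional Riccati equations are studied in [6]. Statement 1 of Theorem 2 rests on recognizing that (3) is the bandpass transform of a heat equation.
* The integral $\mathcal I(\theta)$ is the classical one which decides determinacy in the Stieltjes moment problem. Lemma 13 is an instance of the method of Borel and Mittag-Leffler.
* The link between Borel transforms of formal solutions and the analytic continuation of the data is familiar from Lutz, Miyake and Schäfke [15].

Corollary 17 may be compared with the description of the reachable states of the heat equation by holomorphic extension to a square [9, 16]. Here a family of curved regions $\Omega_c$ takes the place of the square, and it measures the decay at infinite time.

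### 6.1 Extensions

The equation $v''=a\Delta v+b\Delta v'$, with $a,b>0$, reduces to (1a) by a change of scale in $t$ and $x$. Its critical rate is $a/b$.

We leave three questions open. We do not know the least power which can replace $(1+t)^4$ in Theorem 9. We have not decided when the supremum $c_\beta(S)$ is attained. Finally, beyond the critical weight we have not given a Riccati synthesis of the optimal control.

## Appendix A. Ancillary results and postponed proofs

### A.1 Three classical theorems and a convexity inequality

We use the following known results.

* **Denjoy–Carleman** [12, Ch. IV]. Let $M_j>0$, let $T(r)=\sup_jr^j/M_j$, and assume $\int_1^\infty r^{-2}\log T(r)\,dr=\infty$. Let $G$ be smooth on an interval, with $|G^{(j)}|\le C^{j+1}M_j$ for all $j$. If $G$ and all its derivatives vanish at one point, then $G=0$.
* **Krein and M. Riesz** [1, 21]. Let $\rho\ge0$ have finite power moments on $(0,\infty)$, and assume $\int_0^\infty\frac{\log\rho(t)}{\sqrt t\,(1+t)}dt>-\infty$. Then the measure $\rho\,dt$ is indeterminate. Consequently, for every $\epsilon>0$ there is $C_\epsilon$ such that $|P(\zeta)|\le C_\epsilon e^{\epsilon|\zeta|}\|P\|_{L^2(\rho\,dt)}$ for all polynomials $P$ and all $\zeta\in\mathbb C$.
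* **Mittag-Leffler** [5, §18.1]. For $0<\beta<1/2$, the asymptotic expansion of $E(\zeta)=\sum_k\zeta^k/\Gamma(1+k/\beta)$ gives $|E(\zeta)|\le C\exp(\operatorname{Re}\zeta^\beta)$ on $\mathbb C$, with the principal value of the power.

Let $\theta$ be admissible and put $N_k=\sup_{\tau\ge1}\tau^ke^{-\theta(\tau)}$. Fix $t\ge1$ and let $k$ be the integer part of $\nu(t)$. Convexity gives $\theta(\tau)\ge\theta(t)+\nu(t)\log(\tau/t)$ for $\tau\ge1$. So $\tau^ke^{-\theta(\tau)}\le t^{\nu(t)}e^{-\theta(t)}$, and hence

$$
e^{\theta(t)}\le\frac{t^{k+1}}{N_k},\qquad k=\lfloor\nu(t)\rfloor . \tag{21}
$$

### A.2 The proof of Lemma 5

We may assume that $g$ is scalar.

We may also assume $\theta(t)\le C\sqrt t$ for $t\ge1$. To see this, note that

$$
\mathcal I(\theta)=2\theta(1)+2\int_1^\infty\nu(t)\,t^{-3/2}dt,
$$

and replace $\nu$ by $\tilde\nu=\min(\nu,\sqrt t)$. This gives a smaller admissible function, and its integral still diverges. That is clear if $\tilde\nu=\nu$ for large $t$. Otherwise there are $t_j\to\infty$ with $\tilde\nu(t_j)=\sqrt{t_j}$, and then $\int_{t_j}^\infty\tilde\nu\,t^{-3/2}dt\ge2$ for every $j$.

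For real $x$ we put

$$
G(x)=\int_{\mathbb R}\cos(x\sqrt t)\,g(t)\,dt,\qquad M_j=\sup_{r\ge1}r^je^{-\theta(r^2)/2}.
$$

The function $G$ is smooth, and it vanishes at zero with all its derivatives.

Since $e^{\theta/2}g\in L^1(0,\infty)$, the contribution of $t>0$ to $|G^{(j)}|$ is at most $CM_j$. The contribution of $t<0$ to $G$ is an entire function. Moreover $M_j\ge j^je^{-Cj}$ for $j\ge1$, as the choice $r=j$ shows. So $|G^{(j)}|\le C^{j+1}M_j$ on each bounded interval.

Inequality (21), applied to the admissible function $r\mapsto\theta(r^2)/2$, gives $T(r)\ge r^{-1}e^{\theta(r^2)/2}$. Since $\int_1^\infty\theta(r^2)r^{-2}dr=\mathcal I(\theta)/2=\infty$, the Denjoy–Carleman theorem gives $G=0$.

For $0<s<\epsilon$, Fubini's theorem now yields

$$
\int_{\mathbb R}e^{-st}g(t)\,dt=\frac1{\sqrt{4\pi s}}\int_{\mathbb R}e^{-x^2/(4s)}G(x)\,dx=0 .
$$

Hence $g=0$. ∎

### A.3 The proof of Lemma 6

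*Statement 1.* We apply the theorem of Krein and Riesz to $\rho(t)=e^{-2\theta(t+1)}$. After a translation, it gives

$$
|P(\zeta)|\le C_\epsilon e^{\epsilon|\zeta|}\|e^{-\theta}P\|_{L^2(1,\infty)} .
$$

Cauchy's estimate on the circle $|\zeta|=k/\epsilon$ shows that the functional $P\mapsto(-1)^kP^{(k)}(0)$ has norm at most $C_\epsilon(e\epsilon)^k$. So it has the form $\int_1^\infty Pe_k\,dt$, where $e_k$ vanishes on $(0,1)$ and $\|e_k\|_\theta\le C_\epsilon(e\epsilon)^k$.

The $j$-th moment of $e_k$ is $\delta_{jk}$. For small $\epsilon$, the series $g=\sum_ka_ke_k$ converges in $L^2_\theta(Y)$ and has the required moments.

*Statement 2.* The function just constructed vanishes on $(0,1)$. We apply the construction to the moments of $\mathbf 1_{(0,1)}$ and subtract. This gives a scalar flat function $g_0\ne0$ in $L^2_\theta$.

The zeros of $\hat g_0$ are isolated in $\operatorname{Re}s>0$, and they form a null set on the imaginary axis. So there is $r\ge1$ such that $\hat g_0(s_j/r)\ne0$ for every $j$. The function $g_1(t)=g_0(rt)$ is flat, belongs to $L^2_\theta$, and satisfies $\hat g_1(s_j)\ne0$.

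Its right translates are flat, and they belong to $L^2_\theta$ by (W2). Their transforms at the points $s_j$ are $e^{-s_j\tau}\hat g_1(s_j)$, $\tau\ge0$, and these vectors span $\mathbb C^J$. Linear combinations with coefficients in $Y$ give the result. ∎

### A.4 The proof of Lemma 7

We write $R_\lambda g=\int_0^te^{-\lambda(t-\tau)}g(\tau)\,d\tau$. Functions are extended by zero to $t<0$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

*Power weights.* Let $g\in L^2_\theta$ be flat and let $h=R_\lambda g$. We prove that

$$
\lambda\|t^kh\|\le\sqrt{e(k+1)}\;\|t^kg\|,\qquad k\ge0 . \tag{22}
$$

For $k=0$ this follows from Young's inequality, so let $k\ge1$.

The Fourier transform $\tilde g(\omega)=\hat g(i\omega)$ belongs to every space $H^k(\mathbb R)$ and vanishes to infinite order at zero. So its truncation to a half line commutes with differentiation. If $g_\pm$ has the Fourier transform $\mathbf 1_{\pm\omega>0}\,\tilde g$, then

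$$
\|t^kg\|^2=\|t^kg_+\|^2+\|t^kg_-\|^2 .
$$

The same holds for $h$, whose Fourier transform is $\tilde g/(\lambda+i\omega)$. By symmetry it is enough to estimate $h_+$.

The function $g_+$ extends to the upper half plane. Integration by parts gives

$$
\zeta^kg_+(\zeta)=\frac{i^k}{2\pi}\int_0^\infty e^{i\omega\zeta}\,\tilde g^{(k)}(\omega)\,d\omega ,
$$

with no boundary terms, because $g$ is flat. So the $L^2$ norm of $\zeta^kg_+(\zeta)$ on each horizontal line of that half plane is at most $\|t^kg_+\|$.

Let $0<\vartheta<\pi/2$ and $q=e^{-i\vartheta}$. For $\omega>0$ we have $(\lambda+i\omega)^{-1}=q\int_0^\infty e^{-rq(\lambda+i\omega)}dr$. Hence

$$
h_+(t)=q\int_0^\infty e^{-rq\lambda}\,g_+(t-rq)\,dr .
$$

The point $t-rq$ lies in the upper half plane, and $|t-rq|\ge|t|\sin\vartheta$. Minkowski's inequality gives

$$
\|t^kh_+\|\le\frac{\|t^kg_+\|}{\lambda\cos\vartheta\,\sin^k\vartheta}.
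$$

The choice $\cos^2\vartheta=1/(k+1)$ proves (22).

*The weight $e^\theta$.* Let $g\in L^2_{\theta,2}$ be flat. By (W2), the index $k$ in (21) satisfies $(k+1)^4\le Ct^2$. Therefore

$$
e^{2\theta(t)}\le C\sum_{j\ge0}\frac{t^{2j+4}}{(j+1)^4N_j^2},\qquad t\ge1 .
$$

On the other hand, $t^j/N_j\le e^{\theta(1)+\theta(t)}$ for all $t\ge0$ and all $j$. By (22),

$$
\lambda^2\int_1^\infty e^{2\theta}|h|^2dt\le C\sum_{j\ge0}\frac{j+3}{(j+1)^4}\,\frac{\|t^{j+2}g\|^2}{N_j^2}\le C\|g\|^2_{\theta,2}.
$$

The interval $(0,1)$ is covered by (22) with $k=0$. So, with $C$ independent of $\lambda$,

$$
\lambda\|R_\lambda g\|_\theta\le C\|g\|_{\theta,2}. \tag{23}
$$

*Removal of the factor $\lambda$.* Let $g\in L^2_{\theta,3}$ be flat. The function $G(t)=\int_0^tg=-\int_t^\infty g$ is flat, and $\|G\|_{\theta,2}\le2\|g\|_{\theta,3}$ by (W1). Since $R_\lambda g=G-\lambda R_\lambda G$, the lemma follows from (23) applied to $G$. ∎

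### A.5 The proof of Lemma 13

Let the $\mathbf m_k$ be the moments of $g\in L^2_{ct^\beta}$. By the bound on the Mittag-Leffler function, the integral $\int_0^\infty E(\zeta t)g(t)\,dt$ converges locally uniformly in $G_c$. Its Taylor series at zero is (19).

Conversely, let $\mathcal M$ be holomorphic in $G_c$, and take $c'<c_1<c$. We put

$$
g(t)=\frac{\beta t^{\beta-1}}{2\pi i}\oint_{\partial G_{c_1}}\mathcal M(\zeta)\,\zeta^{\beta}e^{-\zeta^\beta t^\beta}\,\frac{d\zeta}\zeta .
$$

On the contour we have $\operatorname{Re}\zeta^\beta=c_1$, so $\|g(t)\|\le Ct^{\beta-1}e^{-c_1t^\beta}$. Moreover,

$$
\int_0^\infty t^k\,\beta t^{\beta-1}\zeta^\beta e^{-\zeta^\beta t^\beta}dt=\Gamma(1+k/\beta)\,\zeta^{-k}.
$$

By Fubini's theorem and Cauchy's formula, $\int_0^\infty t^kg\,dt=(-1)^kk!\,\mathbf m_k$.

The restriction of $g$ to $(1,\infty)$ belongs to $L^2_{c't^\beta}$. Its restriction to $(0,1)$ is integrable, so the moments of this restriction are bounded. By Lemma 6 it can be replaced by an element of $L^2_{c't^\beta}$ with the same moments. ∎
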